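\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\F{{\mathbf F}}
\def\M{{\mathcal M}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On Typical List Sizes of Rank Metric Codes:\\ Random Errors versus Random Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The list decoding barrier for $r$ rank errors in $\F_q^{m\times n}$, $n\le m$, is $(m-r)(n-r)$ information symbols. This is also the number of entries left after deleting $r$ rows and $r$ columns. We show that, for typical lists, errors and deletions agree code by code. Firstly, send a uniformly random codeword of an arbitrary code. The list size after a uniformly random error of rank at most $r$, and the list size after erasing $r$ rows and $r$ columns in uniformly random bases, have base-$q$ logarithms whose mean absolute difference is $O(m\sqrt r)$. Secondly, if $n/m\to b>0$ and the minimum distance is $\Omega(n)$, the two channels have the same unique decoding threshold. Finally, for $n/m\to b>0$, we determine all functions of the radius that occur as the limiting exponent of the typical list size, and realize each by $\F_q$-linear codes. This identifies the largest typical lists at a given rate, and yields a vertex isoperimetric inequality for the rank metric that is sharp up to a factor $q^{o(mn)}$.
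\end{abstract}

\section{Introduction}
A rank metric code is a set of $m\times n$ matrices over $\F_q$, in which the weight of an error is its rank \cite{dels,gab}. Ding \cite{ding} showed that if $n/m$ tends to $b\le1$, then the best rate for list decoding $r=\rho n$ errors is
\[
(1-\rho)(1-b\rho)\approx\frac{(m-r)(n-r)}{mn}.
\]
The formula comes from the volume of a ball. It is also the fraction of a matrix that survives when $r$ rows and $r$ columns are erased.

We ask whether this is more than an agreement between two capacities. \emph{Does each individual code suffer as much from a random error of rank $r$ as from $r$ random row erasures and $r$ random column erasures?} The two decoding problems look quite different. For a linear code, the first is an instance of MinRank and the second is a system of linear equations. We show that the answer is nevertheless yes, and we use it to describe how the typical list size of a code can depend on the radius.

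\subsection{Known results}
The closest earlier work is of four kinds.
\begin{itemize}
\item[(i)] Random $\F_q$-linear codes at distance $\epsilon$ from Ding's barrier have lists of size $O(1/\epsilon)$ for fixed $q$ and $\rho$ \cite{gr,lw}. Some Gabidulin codes have exponential lists just beyond half the distance \cite{rw}, while random Gabidulin codes approach the radius $1-R$ when $n/m$ is small \cite{gxyz,yz}. These results concern worst-case lists of particular families.
\item[(ii)] Montanari and Urbanke \cite{mu} and Silva, Kschischang and K\"otter \cite{skk} found that $(1-\rho)(1-b\rho)$ is also the Shannon capacity for random rank errors. The error trapping code of \cite{skk} attains it by setting slightly more than $r$ rows and columns to zero. This explains the product for one code. It does not compare the two channels on an arbitrary input.
\item[(iii)] In the Hamming metric, Samorodnitsky \cite{sam} bounded the entropy after random errors in terms of the entropy after random erasures; see \cite{hss} for related decoding results. These comparisons are inequalities. The geometric model for our equality is Terracini's lemma \cite{land}: the matrices supported on $r$ rows and $r$ columns form a tangent space to the variety of matrices of rank at most $r$. Over $\F_2$, the entropy of quadratic maps was related to the rank of a random derivative, up to a constant factor, in \cite{dgrv}.
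\item[(iv)] Expansion of sets of matrices has been studied through hypercontractivity \cite{ekl,evra}. We know of no earlier determination of the sharp exponent for the smallest $\rho n$-neighbourhood of a set of given rate.
\end{itemize}

\subsection{Our results}
Send a uniformly random codeword of a code $C$. Let $L_r$ be the number of codewords within distance $r$ of the received word, when the error is uniform among matrices of rank at most $r$. Let $N_r$ be the number of codewords that agree with the transmitted one on an $(m-r)\times(n-r)$ submatrix, taken in uniformly random bases. We prove the following.
\begin{itemize}
\item[(i)] For every $q$, all $1\le r\le n\le m$ and every code, linear or not,
\[
\E\,|\log_qL_r-\log_qN_r|=O(m\sqrt r),
\]
with an absolute constant (Theorem \ref{main}). The logarithms themselves range up to $mn$. For a linear code, one Gaussian elimination therefore estimates the exponent of the typical list size.
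\item[(ii)] If $n/m\to b>0$ and the minimum distance is $\Omega(n)$, then unique decoding from random errors and from random erasures succeed up to the same relative radius (Theorem \ref{threshold}).
\item[(iii)] Let $n/m\to b>0$ and let the rate tend to $R\in(0,1)$. The possible deterministic limits of $(\log_qL_{\lfloor\rho n\rfloor})/mn$ are exactly the continuous nondecreasing functions that start at $0$, are convex and lie above the curve $R-(1-\rho)(1-b\rho)$ until they meet it, and follow it afterwards. All of them occur for linear codes (Theorem \ref{shape}).
\item[(iv)] In the setting of (iii), the matrices with a zero block, chosen as nearly square as possible, have the largest typical lists and the smallest neighbourhoods, up to a factor $q^{o(mn)}$ (Theorem \ref{worst}).
\end{itemize}
Our upper bounds on lists concern random errors rather than the worst received word, and they do not give an efficient decoder.

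\subsection{Organization}
Section II fixes notation and collects elementary facts. Section III compares errors with erasures. Section IV treats unique decoding, and Section V classifies the list size exponents. Section VI closes with two open problems.

\section{Preliminary}
\subsection{Rank Metric Codes}
Throughout, $n\le m$ and $\M=\F_q^{m\times n}$. Logarithms and entropies are in base $q$. Implied constants never depend on $q$, which may vary with $n$. A code is a nonempty set $C\subseteq\M$, and its rate is $(\log|C|)/mn$. Linear means $\F_q$-linear. We put $B_r=\{Z\in\M:\rank Z\le r\}$ and $a_+=\max\{a,0\}$.

\begin{lem}[\cite{gy}]\label{vol}
For $0\le r\le n$ we have $q^{r(m+n-r)}\le|B_r|<4q^{r(m+n-r)}$.
\end{lem}

The \emph{rank defect} of a $k\times l$ matrix is $\min\{k,l\}$ minus its rank. By Lemma \ref{vol}, a uniform $k\times l$ matrix satisfies
\begin{equation}\label{defect}
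\Pr[\text{defect}\ge j]\le4q^{-j(|k-l|+j)},
\end{equation}
so its mean defect is $O(1)$. It has full rank with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Similarly, a uniform element of $B_r$ has rank at most $r-j$ with probability at most $4q^{-j(m+n-2r+j)}$.

For $U\in\F_q^{m\times s}$ and $V\in\F_q^{n\times t}$, define the \emph{erasure space}
\[
T(U,V)=\{UA+BV^{\top}:A\in\F_q^{s\times n},\ B\in\F_q^{m\times t}\}.
\]
It depends only on the column spaces of $U$ and $V$. In bases extending bases of these spaces, it consists of the matrices whose lower right $(m-\rank U)\times(n-\rank V)$ block is zero. Thus knowing a matrix modulo $T(U,V)$ means knowing that block.

\subsection{Entropy}
For finitely valued random variables, $\iota(Y\mid W)$ denotes the nonnegative random variable $-\log p(Y\mid W)$, where $p$ is the conditional probability function. Its mean is $H(Y\mid W)$. We define $\iota(Y)$ in the same way.

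\begin{lem}\label{ent}
Let $Y,Y'$ be random elements of $\M$.
\begin{itemize}
\item[(a)] $\E|\iota(Y)-\iota(Y')|\le2H(Y-Y')$.
\item[(b)] If $Y-Y'$ takes at most $q^M$ values, $M\ge1$, then $\E(\iota(Y\mid W)-\iota(Y'\mid W))^2=O(M^2)$.
\item[(c)] If $A$ and $B$ are independent given $W$, then
\[
H(Y\mid W)+H(Y\mid A,B,W)\le H(Y\mid A,W)+H(Y\mid B,W).
\]
\end{itemize}
\end{lem}
\begin{proof}
The chain rule gives
\[
\iota(Y\mid W)-\iota(Y'\mid W)=\iota(Y\mid Y',W)-\iota(Y'\mid Y,W).
\]
Each term on the right is nonnegative and has mean at most $H(Y-Y')$, which proves (a). In (b), each exceeds $M+a$ with probability at most $q^{-a}$, for every $a\ge0$. In (c), the right side minus the left side equals $I(A;B\mid Y,W)\ge0$.
\end{proof}

We also use the Efron--Stein inequality \cite[Theorem 3.1]{blm}. If $Z$ is a function of $k$ independent variables, and $Z_i$ is any function of all but the $i$-th, then $\Var Z\le\sum_{i=1}^k\E(Z-Z_i)^2$.

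\subsection{List Decoding}
\begin{defn}[Typical lists]
Let $X$ be uniform in $C$, let $E_r$ be uniform in $B_r$, and let $T_r=T(U,V)$, where $U$ and $V$ are uniform matrices of rank $r$ with $r$ columns. All these choices are independent. Put
\[
L_r=|C\cap(X+E_r+B_r)|,\qquad N_r=|C\cap(X+T_r)|,\qquad \kappa_x(r)=\E[\log N_r\mid X=x].
\]
\end{defn}

In both channels, $X$ is uniform on the list given what the receiver sees. For a fixed subspace $T\subseteq\M$, let
\[
\delta(T)=\codim T-\iota(X\bmod T),\qquad D(T)=\codim T-H(X\bmod T).
\]
So $D(T)$ is the mean of $\delta(T)$ over $X$. Directly from the definitions,
\begin{align}
\log L_r&=\log|C|+\log|B_r|-\iota(X+E_r),\label{Lid}\\
\log N_r&=\log|C|-(m-r)(n-r)+\delta(T_r).\label{Nid}
\end{align}
The function $D$ is nonnegative and does not increase when $T$ is enlarged. Submodularity of entropy gives
\begin{equation}\label{super}
D(T')+D(T'')\le D(T'+T'')+D(T'\cap T'').
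\end{equation}
Using the first $r$ vectors of two random bases, we may take $T_0\subseteq T_1\subseteq\dots\subseteq T_n$. Since $\dim T_{r+1}-\dim T_r\le m+n$, we then have
\begin{equation}\label{lip}
N_r\le N_{r+1},\qquad \E\log N_{r+1}-\E\log N_r\le m+n.
\end{equation}

\section{Random Errors and Random Erasures}
This section proves the comparison on which the rest of the paper depends.

\begin{thm}\label{main}
For every code $C\subseteq\F_q^{m\times n}$ and all $1\le r\le n\le m$,
\[
\E|\log L_r-\kappa_X(r)|+\E|\log N_r-\kappa_X(r)|=O(m\sqrt r),
\]
with an absolute implied constant. In particular, $\E|\log L_r-\log N_r|=O(m\sqrt r)$.
\end{thm}

We pass from one channel to the other through channels with both errors and erasures. Let $u_i\in\F_q^m$ and $v_i\in\F_q^n$, $i\ge1$, be uniform and independent of each other and of $X$. For arbitrary integers $r,s,t\ge0$, put
\[
Z=X+\sum_{i=1}^{r+s+t}u_iv_i^\top,\qquad W=(u_1,\dots,u_s,v_{s+1},\dots,v_{s+t}),
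\]
\[
J(r,s,t)=\iota(Z\mid W),\qquad F(r,s,t)=H(Z\mid W).
\]
A summand with neither factor revealed is an error. A summand with its left factor revealed is a row erasure, and one with its right factor revealed is a column erasure.

\begin{lem}\label{two}
For all $r,s,t\ge0$,
\begin{align}
F(r+1,s,t)+F(r,s,t)&\le F(r,s+1,t)+F(r,s,t+1),\label{first}\\
F(r+1,s+1,t)+F(r,s,t+1)&\le2F(r+1,s,t).\label{second}
\end{align}
Moreover, increasing $s$ by one increases $F$ by an amount in $[0,n]$, and increasing $t$ by one increases $F$ by an amount in $[0,m]$.
\end{lem}
\begin{proof}
Let $Z,W$ be as above and let $u,u',v,v'$ be fresh uniform vectors. Lemma \ref{ent}(c), with $Y=Z+uv^\top$, $A=u$ and $B=v$, is exactly (\ref{first}). For this $Y$, the two increments in the last assertion are $I(Y;v\mid W,u)$ and $I(Y;u\mid W,v)$. They lie in $[0,n]$ and $[0,m]$ respectively.

For (\ref{second}), write one matrix in two ways:
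\[
Y=Z+uv^\top+u'v'^\top=Z+u(v+v')^\top+(u'-u)v'^\top.
\]
The four vectors $u,\ v+v',\ u'-u,\ v'$ are again independent and uniform. Hence
\[
H(Y\mid W,u,v)=H(Y\mid W,u,v+v')=F(r+1,s,t).
\]
We also have $H(Y\mid W,u)=F(r+1,s+1,t)$ and $H(Y\mid W,u,v,v+v')=F(r,s,t+1)$. Now apply Lemma \ref{ent}(c) to $A=v$ and $B=v+v'$, conditioning on $(W,u)$.
\end{proof}

\begin{prop}\label{transport}
For $r\ge1$ we have $|F(r,0,0)-F(0,r,r)|\le2m\sqrt r$.
\end{prop}
\begin{proof}
Start a random walk at $(r,0,0)$. While the first coordinate is positive, add $(-1,0,1)$ or $(0,1,0)$, each with probability $1/2$. By (\ref{second}), the values of $F$ along the walk form a supermartingale, and they lie in $[0,mn]$. The walk stops at $(0,S,r)$, where $S$ is the number of tails before the $r$-th head of a fair coin. Thus $\E S=r$ and $\Var S=2r$, and
\[
F(r,0,0)\ge\E F(0,S,r)\ge F(0,r,r)-n\,\E|S-r|\ge F(0,r,r)-n\sqrt{2r}.
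\]

For the other direction we average over the number of erasures, as in the pinning argument of \cite{mont}. Let $\Delta(k,s,t)=F(k,s+1,t)-F(k,s,t)\in[0,n]$. Inequality (\ref{first}) reads
\[
F(k+1,s,t)\le F(k,s+1,t+1)+\Delta(k,s,t)-\Delta(k,s,t+1).
\]
Put $w=\lceil\sqrt r\,\rceil$ and $\bar F(k,s,t)=\frac1w\sum_{j=0}^{w-1}F(k,s,t+j)$. The terms $\Delta$ telescope, so $\bar F(k+1,s,t)\le\bar F(k,s+1,t+1)+n/w$. Applying this $r$ times gives
\[
F(r,0,0)\le\bar F(r,0,0)\le\bar F(0,r,r)+\frac{rn}w\le F(0,r,r)+\frac{(w-1)m}2+\frac{rn}w.
\]
The last two terms sum to at most $2m\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: passing to independent vectors.} Put $c=\log|C|+r(m+n-r)$. We show that the noises can be coupled, independently of $X$, so that
\begin{equation}\label{couple}
\E|\log L_r-c+J(r,0,0)|=O(m),\qquad \E|\log N_r-c+J(0,r,r)|=O(m).
\end{equation}

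Each of $E_r$ and $E'=\sum_{i\le r}u_iv_i^\top$ is uniform given its rank, and this rank falls short of $r$ by $O(1)$ on average. Sample the two ranks, and realize both matrices in the form $P\,{\rm diag}(1,\dots,1,0,\dots,0)\,Q$ with the same uniform invertible $P$ and $Q$. Then $\E\rank(E_r-E')=O(1)$. At most $q^{j(m+n)}$ matrices have rank $j$, so
\[
H(E_r-E')\le\log(n+1)+(m+n)\,\E\rank(E_r-E')=O(m).
\]
The first estimate follows from (\ref{Lid}), Lemma \ref{vol} and Lemma \ref{ent}(a).

In the channel with parameters $(0,r,r)$, the noise given $W$ is uniform on
$T'=T((u_1,\dots,u_r),(v_{r+1},\dots,v_{2r}))$. Therefore $J(0,r,r)=mn-\delta(T')$. Enlarge both column spaces uniformly at random to dimension $r$. This gives a copy of $T_r$ containing $T'$, with $\E(\dim T_r-\dim T')=O(m)$. For fixed $T'\subseteq T_r$,
\[
\delta(T')-\delta(T_r)=\dim T_r-\dim T'-\iota(X\bmod T'\mid X\bmod T_r),
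\]
and the last term has mean at most $\dim T_r-\dim T'$. With (\ref{Nid}), this gives the second estimate.

Together with Proposition \ref{transport}, (\ref{couple}) shows that every code satisfies
\begin{equation}\label{means}
|\E\log L_r-\E\log N_r|=O(m\sqrt r).
\end{equation}

\emph{Step 2: concentration given the codeword.} Given $X$, the variable $J(r,s,t)$ is a function of the independent pairs $(u_i,v_i)$. Put $J_i=\iota(Z-u_iv_i^\top\mid W)$. The $i$-th pair is independent of $Z-u_iv_i^\top$ together with the other entries of $W$, so $J_i$ does not depend on that pair. Lemma \ref{ent}(b) gives $\E(J(r,s,t)-J_i)^2=O(m^2)$. By Efron--Stein,
\[
\E\Var(J(r,s,t)\mid X)=O((r+s+t)m^2).
\]
Write $\ell_x=\E[\log L_r\mid X=x]$ and $\kappa_x=\kappa_x(r)$. Using (\ref{couple}), we obtain
\[
\E|\log L_r-\ell_X|+\E|\log N_r-\kappa_X|=O(m\sqrt r).
\]

\emph{Step 3: comparing $\ell_X$ with $\kappa_X$.} Split $C$ into $C_0=\{x:\ell_x\ge\kappa_x\}$ and its complement $C_1$. Let $j$ be the index with $X\in C_j$, and let $L'$ and $N'$ count the members of the two lists that lie in $C_j$. Since $X$ is uniform on its list, $\log L_r-\log L'=\iota(j\mid X+E_r)$. This is nonnegative and has mean at most $1$. The same holds for $\log N_r-\log N'$. Given $j$, the numbers $L'$ and $N'$ are the list sizes of the code $C_j$, to which (\ref{means}) applies. Summing over the nonempty parts,
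\[
\E|\ell_X-\kappa_X|=\sum_i\Pr[j=i]\,\bigl|\E[\log L_r-\log N_r\mid j=i]\bigr|\le O(m\sqrt r)+2.
\]
Combined with Step 2, this proves the theorem.
\end{proof}

\begin{rem}
(1) If $C$ is linear, then $\log N_r=\dim(C\cap T_r)$ and $\kappa_x(r)$ does not depend on $x$. Sample $T_r$ and compute this dimension. With probability at least $0.99$, the result is within $O(m\sqrt r)$ of the logarithm of the list size for an independent random error.

(2) If every ball of radius $r$ contains at most $L$ codewords, then $\E\log N_r\le\log L+O(m\sqrt r)$. Since $D\ge0$, (\ref{Nid}) gives $\E\log N_r\ge\log|C|-(m-r)(n-r)$, and we recover the asymptotic barrier of \cite{ding}. The term $\E D(T_r)$ strengthens that barrier for each individual code.
\end{rem}

\section{Unique Decoding Thresholds}
Theorem \ref{main} cannot distinguish a list of size one from a list of size $q^{m\sqrt r}$. A linear minimum distance closes this gap. For the analogous passage from list decoding to unique decoding in the Hamming metric, see \cite{psw}.

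\begin{thm}\label{threshold}
Consider a sequence of codes with $n\to\infty$, $n/m\to b\in(0,1]$ and minimum distance at least $\theta n$, where $\theta>0$ is fixed. The sets of $\rho\in[0,1)$ defined by the following three conditions have the same supremum:
\[
{\rm(a)}\ \Pr[L_{\lfloor\rho n\rfloor}=1]\to1;\qquad
{\rm(b)}\ \Pr[N_{\lfloor\rho n\rfloor}=1]\to1;\qquad
{\rm(c)}\ \E\log L_{\lfloor\rho n\rfloor}=o(mn).
\]
\end{thm}

We shall show that a wrong codeword rarely stays in the list when a small random part of the noise is removed. Suppose that a matrix $M$ has rank at least $2e$. Let $\alpha$, with $e$ columns, and $\beta$, with $e$ rows, be independent uniform matrices. By (\ref{defect}),
\begin{equation}\label{vanish}
\Pr[\beta M\alpha=0]=\E\,q^{-e\rank(M\alpha)}\le\sum_{j\ge0}4q^{-j(e+j)}q^{-e(e-j)}=O(q^{-e^2}).
\end{equation}
Write $G\preceq E$ if $\rank(E-G)=\rank E-\rank G$. This is the minus order \cite{hart}.

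\begin{lem}\label{minus}
Let $E$ and $E^*$ have rank $r\ge e$, and suppose that $\rank(E-E^*)\ge8e$. If $G$ is uniform among the matrices of rank $e$ with $G\preceq E$, then $\Pr[G\preceq E^*]=O(q^{-e^2})$.
\end{lem}
\begin{proof}
If $G\preceq E$, then in suitable bases $G={\rm diag}(I_e,0,0)$ and $E={\rm diag}(I_e,I_{r-e},0)$. So the stabilizer of $E$ in $GL_m\times GL_n$ is transitive on the possible $G$. Choose $\alpha\in\F_q^{n\times e}$ and $\beta\in\F_q^{e\times m}$ uniformly, conditioned on $\beta E\alpha$ being invertible. This event has probability greater than $1/16$. Following Wedderburn's rank reduction, put
\[
G=E\alpha(\beta E\alpha)^{-1}\beta E.
\]
Then $\rank G=e$, and $E-G$ vanishes on $\ker E\oplus\im\alpha$, so $G\preceq E$. The law of $G$ is invariant under the stabilizer, hence uniform.

Fix $\Gamma$ with $E^*\Gamma E^*=E^*$ and $\Gamma E^*\Gamma=\Gamma$. Define
\[
M_1=E-E^*\Gamma E,\qquad M_2=E-E\Gamma E^*,\qquad M_3=E-E\Gamma E,\qquad k_i=\rank M_i.
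\]
If $G\preceq E^*$, the diagonal form of this pair shows that $E^*\Gamma G=G\Gamma E^*=G\Gamma G=G$. Since $G\alpha=E\alpha$ and $\beta G=\beta E$, we get $\beta M_i\alpha=0$ for $i=1,2,3$. By (\ref{vanish}), it suffices to show that some $k_i\ge2e$.

We have $\F_q^n=\ker E^*\oplus\im\Gamma$. On $\ker E^*$, the map $E-E^*$ agrees with $M_2$. The subspace $\im(\Gamma E)$ has codimension at most $k_1$ in $\im\Gamma$, because $\rank(E^*\Gamma E)\ge r-k_1$. Finally, $(E-E^*)\Gamma E=M_1-M_3$. Hence $8e\le\rank(E-E^*)\le2k_1+k_2+k_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Both logarithmic list sizes are at most $mn$. Thus (a) implies (c), and so does (b), by Theorem \ref{main}. Suppose now that (c) holds at $\rho$, and let $0\le\rho'<\rho$. We prove (a) and (b) at $\rho'$.

Fix $0<\eta<\min\{\rho-\rho',\theta/8\}$, and put $r'=\lfloor\rho'n\rfloor$, $e=\lfloor\eta n\rfloor$ and $r=r'+e$. By Theorem \ref{main}, (\ref{lip}) and Markov's inequality,
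\begin{equation}\label{small}
\Pr[L_r>q^{e^2/2}]+\Pr[N_r>q^{e^2/2}]=o(1).
\end{equation}

\emph{Erasures.} Fix $X$ and $T_r$. Obtain $T_{r'}$ by passing to uniform subspaces of codimension $e$ in the two column spaces. If $X'\ne X$ is in the list for $T_r$, then in adapted bases
\[
X'-X=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&0\end{pmatrix},\qquad M_{11}\in\F_q^{r\times r}.
\]
This matrix lies in $T_{r'}$ exactly when $\beta M_{11}\alpha=0$, $\beta M_{12}=0$ and $M_{21}\alpha=0$. Here $\beta\in\F_q^{e\times r}$ and $\alpha\in\F_q^{r\times e}$ are the uniform full rank matrices defining the two subspaces. One of the three blocks has rank at least $2e$. The probability is therefore $O(q^{-e^2})$, by (\ref{vanish}) for $M_{11}$ and directly for the other blocks. A union bound and (\ref{small}) give (b).

\emph{Errors.} When $L_{r'}>1$, choose $X'$ uniformly among the other members of the list. On this event $X$ and $X'$ are exchangeable given $X+E_{r'}$. So, outside an event of probability $o(1)$, both $E_{r'}$ and $X+E_{r'}-X'$ have rank exactly $r'$.

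Let $G$ be an independent uniform matrix of rank $e$, and put $E=E_{r'}+G$. Adding $G$ to a fixed matrix of rank $r'$ gives rank $r$ with probability $1-O(q^{r-n})=1-o(1)$. Consequently $\Pr[L_{r'}>1]$ is at most $o(1)$ plus the probability of the following event: $\rank E=r$, and for some codeword $X'\ne X$ the matrix $E^*=X+E-X'$ has rank $r$ and satisfies $G\preceq E^*$.

Condition on $\rank E=r$. Then $E$ is uniform of rank $r$ and independent of $X$, so its law is within $o(1)$ of that of $E_r$ in total variation. By (\ref{small}), with probability $1-o(1)$ there are at most $q^{e^2/2}$ candidates $X'$. Given $X$ and $E$, the matrix $G$ is uniform among the matrices of rank $e$ with $G\preceq E$. Each candidate has $\rank(E-E^*)\ge\theta n\ge8e$. Lemma \ref{minus} and a union bound give (a).
\end{proof}

\section{List Exponents of Rank Metric Codes}
In this section $n\to\infty$, $n/m\to b\in(0,1]$, and the rates tend to $R\in(0,1)$. Put
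\[
\Psi(\rho)=(1-\rho)(1-b\rho),\qquad \pi(\rho)=R-\Psi(\rho).
\]
Thus $\pi$ is the exponent of the average number of codewords in a ball, which is the quantity used in the pigeonhole argument of \cite{ding}.

\begin{defn}[List exponent]
A sequence of codes has list exponent $\lambda:[0,1]\to\mathbb R$ if $(\log L_{\lfloor\rho n\rfloor})/mn\to\lambda(\rho)$ in probability for every $\rho\in[0,1]$.
\end{defn}

By Theorem \ref{main}, we may replace $L$ by $N$ in this definition. That theorem, (\ref{lip}) and the Arzel\`a--Ascoli theorem also show that every sequence of linear codes has a subsequence with a list exponent.

\begin{thm}\label{shape}
Let $n/m\to b\in(0,1]$ and $0<R<1$. A function $\lambda$ is the list exponent of a sequence of codes with rates tending to $R$ if and only if
\begin{itemize}
\item[(i)] $\lambda$ is continuous and nondecreasing, $\lambda(0)=0$, and $\lambda\ge\pi$;
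\item[(ii)] for some $\tau\in(0,1]$, $\lambda$ is convex on $[0,\tau]$ and equals $\pi$ on $[\tau,1]$.
\end{itemize}
Every such function is the list exponent of a sequence of linear codes with rates tending to $R$.
\end{thm}

The convexity comes from the next lemma. Write $f(r)=\E D(T_r)$.

\begin{lem}\label{convex}
Let $\epsilon>0$, $k=\lfloor\epsilon n/4\rfloor$, $0\le r\le n-2$ and $p=\Pr[\delta(T_r)<\epsilon mn]$. For every code,
\[
f(r)-2f(r+1)+f(r+2)\ge2-4\sqrt{p+32q^{2-k}}.
\]
\end{lem}
\begin{proof}
Take uniform bases $u_1,\dots,u_m$ and $v_1,\dots,v_n$, and let $T$ be the erasure space of their first $r$ vectors. Obtain $T'$ by adjoining $u_{r+1}$ and $v_{r+1}$, and $T''$ by adjoining $u_{r+2}$ and $v_{r+2}$ instead. Both have the law of $T_{r+1}$, and their sum has the law of $T_{r+2}$. Their intersection contains
\[
T^+=T+{\rm span}\{u_{r+1}v_{r+2}^\top,\ u_{r+2}v_{r+1}^\top\},
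\]
which has dimension $\dim T+2$. By (\ref{super}),
\begin{equation}\label{curv}
f(r)-2f(r+1)+f(r+2)\ge\E[D(T)-D(T^+)]=2-H(X\bmod T\mid X\bmod T^+,\text{bases}).
\end{equation}

We bound the last entropy by guessing $\bar X=X\bmod T$. Fix the first $r$ vectors of both bases and identify $\M/T$ with $\F_q^{(m-r)\times(n-r)}$. Let $g$ be the density of $\bar X$ relative to the uniform law, so that $\delta(T)=\log g(\bar X)$. Among the $q^2$ candidates, guess one with the largest value of $g$. A wrong guess requires $g(\bar X+A)\ge g(\bar X)$ for a nonzero linear combination $A$ of the two adjoined matrices. For each choice of coefficients, $A$ is uniform among the matrices of some rank $j\in\{1,2\}$ in the quotient, and is independent of $\bar X$.

The law of $A$ is at most $16$ times the law of a sum of $j$ independent products of uniform vectors. At the character indexed by a matrix $M$, the latter law has Fourier coefficient $q^{-j\rank M}$. Let $Y$ be an independent uniform element of the quotient, and let $S$ be a subset of density $\mu\le q^{-\epsilon mn}$. There are at most $q^{k(m+n)}$ matrices of rank at most $k$, and $|\widehat{1_S}|\le\mu$. Parseval's identity gives
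\[
\Pr[Y\in S,\ Y+A\in S]\le16\sum_M|\widehat{1_S}(M)|^2q^{-\rank M}\le16\bigl(q^{k(m+n)}\mu^2+q^{-k}\mu\bigr)\le32q^{-k}\mu.
\]
Put $g'=g\cdot1_{\{g\ge q^{\epsilon mn}\}}$. Each set $\{g'>y\}$ with $y\ge0$ has density at most $q^{-\epsilon mn}$. Integrating the last estimate over $y$ yields
\[
\Pr[g(\bar X+A)\ge g(\bar X)\ge q^{\epsilon mn}]\le\E\min\{g'(Y),g'(Y+A)\}\le32q^{-k}\,\E g'(Y)\le32q^{-k}.
\]
The overall probability $p'$ of a wrong guess is thus at most $p+32q^{2-k}$. By Fano's inequality, the entropy in (\ref{curv}) is at most $2\sqrt{p'}+2p'\le4\sqrt{p'}$.
\end{proof}

Our constructions use the following codes. For $z\in[0,1]$ put $t_z=\min\{1,\sqrt{z/b}\}$. The \emph{zero block code} $A(z)$ consists of the matrices whose lower right $x\times y$ block vanishes, where
\[
x=\lfloor m\max\{z,\sqrt{bz}\}\rfloor,\qquad y=\lfloor nt_z\rfloor.
\]
These codes decrease from $A(0)=\M$ to $A(1)=\{0\}$, and the rate of $A(z)$ tends to $1-z$. Define
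\[
\Phi_z(\rho)=\begin{cases}(\sqrt z-\rho\sqrt b)_+^2&\text{if }z\le b,\\ (1-\rho)(z-b\rho)&\text{if }z\ge b.\end{cases}
\]
Since $A(z)$ is an erasure space, so is $A(z)+T_r$. By (\ref{defect}), there are independent rank defects $\xi,\xi'$ of mean $O(1)$ such that
\begin{equation}\label{block}
\codim(A(z)+T_r)=((x-r)_++\xi)((y-r)_++\xi').
\end{equation}
Also $(x-r)_+(y-r)_+=mn\,\Phi_z(r/n)+o(mn)$, uniformly in $z$ and $r$.

\begin{proof}[Proof of Theorem \ref{shape}]
\emph{Necessity.} Clearly $\lambda(0)=0$. By (\ref{lip}), $\lambda$ is continuous and nondecreasing, and
\[
\max_r\Bigl|\frac{\log N_r}{mn}-\lambda(r/n)\Bigr|\to0\quad\text{in probability}.
\]
By (\ref{Nid}), the function $\varphi=\lambda-\pi$ is the limit of $f(\lfloor\rho n\rfloor)/mn$. So it is nonnegative and nonincreasing, with $\varphi(0)=1-R$ and $\varphi(1)=0$. Let $\tau$ be its first zero. Then $\lambda=\pi$ on $[\tau,1]$.

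Fix $\tau'<\tau$ and apply Lemma \ref{convex} with $\epsilon=\varphi(\tau')/2$. The probability $p$ tends to zero uniformly for $r\le\tau'n$. Hence the second differences of $f$ are at least $2-o(1)$ in this range. In the limit, $\varphi(\rho)-b\rho^2$ is convex on $[0,\tau']$. This function differs from $\lambda$ by an affine function. Letting $\tau'\to\tau$ proves (ii).

\emph{Sufficiency.} Let $\lambda$ satisfy (i) and (ii), and put $\varphi=\lambda-\pi$. Define
\[
K(z)=\max_{0\le\rho\le1}\bigl(\Phi_z(\rho)-\varphi(\rho)\bigr).
\]
This function is continuous and nondecreasing. Since $\Phi_0=0$ and $\Phi_1=\Psi$, we have $K(0)=0$ and $K(1)=R$. We claim that
\begin{equation}\label{envelope}
\varphi(\rho)=\max_{0\le z\le1}\bigl(\Phi_z(\rho)-K(z)\bigr).
\end{equation}
The inequality $\ge$ holds by definition, and $z=0$ gives equality on $[\tau,1]$. By continuity, it remains to treat a point $\rho_0\in(0,\tau)$.

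On $[0,t_z]$, the function $\Phi_z$ equals a polynomial $p_z(\rho)=z-s_z\rho+b\rho^2$, and $\Phi_z\le p_z$ on $[0,1]$. The coefficient $s_z$ increases continuously from $0$ to $1+b$. Take a supporting line at $\rho_0$ to the restriction of $\lambda$ to $[0,\tau]$, and let $\gamma\ge0$ be its slope. Subtracting $\pi$ from this line gives a polynomial
\[
P(\rho)=\text{constant}-(1+b-\gamma)\rho+b\rho^2
\]
with $P\le\varphi$ on $[0,\tau]$ and equality at $\rho_0$. As $P(\tau)\le0\le P(\rho_0)$ and $P$ is strictly convex, we have $P'(\rho_0)<0$. It follows that $1+b-\gamma=s_z$ for some $z$, and that $\rho_0<t_z$.

Write $P=p_z-K_0$. On $[0,\tau]$ we have $\Phi_z-\varphi\le p_z-P=K_0$, with equality at $\rho_0$. On $[\tau,1]$ we have $\Phi_z-\varphi=\Phi_z\le\Phi_z(\tau)\le K_0$. Thus $K(z)=K_0$, and (\ref{envelope}) holds at $\rho_0$.

Now let $l=\lfloor\sqrt n\rfloor$ and $z_j=1-j/l$ for $0\le j\le l$. For each $j\ge1$, choose
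\[
d_j=\lfloor(K(z_{j-1})-K(z_j))mn\rfloor
\]
independent uniform elements of $A(z_j)$. Let $C$ be the span of all the chosen elements.

Fix $T_r$. Let $a_j$ be the dimension of the image of $A(z_j)$ in $\M/T_r$, and let $h_j$ be the dimension spanned there by the first $j$ groups of elements. The spaces $A(z_j)$ increase with $j$, so $h_0=a_0=0$ and
\[
h_j=\min\{h_{j-1}+d_j,\ a_j\}-\xi_j,
\]
where $\xi_j$ is the rank defect of a uniform $(a_j-h_{j-1})\times d_j$ matrix. Hence $h_l$ differs from $\min_j\bigl(a_j+\sum_{i>j}d_i\bigr)$ by at most $\sum_j\xi_j$, whose mean is $O(l)$. Moreover,
\[
a_j=(m-r)(n-r)-\codim(A(z_j)+T_r),\qquad \sum_{i>j}d_i=K(z_j)mn+O(l).
\]
The defects in (\ref{block}) contribute $O(lm)$ in mean over all $j$. By (\ref{envelope}) and uniform continuity,
\[
\E\bigl|h_l-mn(\Psi-\varphi)(r/n)\bigr|=o(mn)
\]
uniformly in $r$, where the mean is over $C$ and $T_r$.

Note that $\Psi-\varphi=R-\lambda$. The case $r=0$ gives $\E|\dim C-Rmn|=o(mn)$. Since $\log N_r=\dim C-h_l$, we also get $\E|\log N_r-\lambda(r/n)mn|=o(mn)$. Choose one code $C$ for which the first estimate holds and the second holds on average over $r$. By (\ref{lip}) and the continuity of $\lambda$, the second then holds for every $r$. These linear codes have list exponent $\lambda$.
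\end{proof}

The smallest function allowed by Theorem \ref{shape} is $\max\{0,\pi\}$. The next theorem finds the largest. It also applies to codes that have no list exponent.

\begin{thm}\label{worst}
Let $n/m\to b\in(0,1]$, and consider any sequence of codes with rates tending to $R\in(0,1)$. Fix $\rho\in(0,1]$ and put $r=\lfloor\rho n\rfloor$. For every $\epsilon>0$,
\begin{equation}\label{upper}
\Pr\bigl[\log L_r>(\pi(\rho)+\Phi_{1-R}(\rho)+\epsilon)mn\bigr]\to0.
\end{equation}
Furthermore,
\begin{equation}\label{iso}
|C+B_r|\ge q^{(1-\Phi_{1-R}(\rho)-o(1))mn}.
\end{equation}
The codes $A(1-R)$ attain both exponents.
\end{thm}
\begin{proof}
Put $\Lambda=\pi(\rho)+\Phi_{1-R}(\rho)$. The function $\pi(t)/t=1+b-(1-R)/t-bt$ increases up to $t_{1-R}$ and decreases on the rest of $(0,1]$. Substitution gives
\[
\Lambda=\rho\max_{\rho\le t\le1}\frac{\pi(t)}t.
\]
Let $\lambda$ be a list exponent at rate $R$, with $\tau$ as in Theorem \ref{shape}. If $\rho\le\tau$, then $\lambda(\rho)\le\rho\,\pi(\tau)/\tau$ by convexity. Otherwise $\lambda(\rho)=\pi(\rho)$. In both cases $\lambda(\rho)\le\Lambda$.

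Suppose that (\ref{upper}) fails. By Theorem \ref{main}, along a subsequence a fixed positive fraction of the codewords satisfy $\kappa_x(r)\ge(\Lambda+\epsilon/2)mn$. Let $l\to\infty$ so slowly that $(l+1)^{l+1}\le n^{1/4}$, and put $r_j=\lfloor jn/l\rfloor$. Classify these codewords by the integers $\lfloor l\kappa_x(r_j)/mn\rfloor$, $0\le j\le l$. The largest class $C'$ contains an $\Omega(n^{-1/4})$ fraction of $C$, so its rate tends to $R$.

Conditioning on $X\in C'$ multiplies the mean of a nonnegative variable by at most $O(n^{1/4})$. By Theorem \ref{main}, each $\log N_{r_j}$ is then within $O(mn/l+mn^{3/4})=o(mn)$ of a constant, in mean. Let $N'_s$ be the erasure list size in $C'$ at radius $s$. As in Step 3 of the proof of Theorem \ref{main}, $\log N_s-\log N'_s$ is nonnegative, and its conditional mean is $O(n^{1/4})$.

Thus $\log N'_s$ is within $o(mn)$ of a constant, in mean, at the radii $r_j$. By (\ref{lip}) applied to $C'$, the same is true at all radii. By Arzel\`a--Ascoli, a subsequence of the codes $C'$ has a list exponent $\lambda$. The choice of $C'$ gives $\lambda(\rho)\ge\Lambda+\epsilon/2$, a contradiction. This proves (\ref{upper}).

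Since $\log L_r\le mn$, it follows that $\E\log L_r\le(\Lambda+o(1))mn$. By (\ref{Lid}),
\[
\log|C+B_r|\ge H(X+E_r)=\log|C|+\log|B_r|-\E\log L_r\ge(1-\Phi_{1-R}(\rho)-o(1))mn.
\]

Finally, let $C=A(1-R)$. For a linear code $\delta(T_r)=\codim(C+T_r)$, so (\ref{Nid}) and (\ref{block}) show that the list exponent is $\pi+\Phi_{1-R}$. The set $C+B_r$ consists of the matrices whose $x\times y$ corner has rank at most $r$. By Lemma \ref{vol}, its density is within a factor $4$ of $q^{-(x-r)_+(y-r)_+}$.
\end{proof}

\begin{rem}
For square matrices, (\ref{iso}) takes a simple form. Fix $0<a<1$. If a set has density $q^{-a^2n^2}$, then its $\rho n$-neighbourhood has density at least $q^{-((a-\rho)_+^2+o(1))n^2}$. For $\rho\le\sqrt{1-R}$, the largest list exponent at rate $R$ is $2\rho(1-\sqrt{1-R})$.
\end{rem}

\section{Conclusion}
The product form of the list decoding barrier reflects a property of every rank metric code. A random error of rank at most $r$, and a random erasure of $r$ rows and $r$ columns, leave lists whose logarithmic sizes differ by $O(m\sqrt r)$ in mean. When $n/m$ tends to a positive constant, this determines all possible list exponents. If the minimum distance is also linear in $n$, it shows that the two unique decoding thresholds agree.

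Two questions remain open.
\begin{itemize}
\item[(1)] Is $m\sqrt r$ the right order of the error in Theorem \ref{main}? For linear codes, can it be reduced to $O(m\log n)$?
\item[(2)] Is there a worst-case comparison for linear codes when $n/m\to b>0$? Suppose that $C$ meets every erasure space of $\lfloor\rho n\rfloor$ rows and columns in dimension $o(mn)$. For fixed $\epsilon>0$, must every ball of radius $(\rho-\epsilon)n$ contain only $q^{o(mn)}$ codewords?
\end{itemize}

\end{document}
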